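# Noise Costs One Logarithm: Bounds on Noisy Learning Curves in Terms of Noise-Free Ones

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many more examples a learning problem can require when its labels are noisy. Given any algorithm that uses $m$ noise-free examples, we construct one that tolerates classification noise of rate $\eta$. On every distribution and every target, its probability of mistake exceeds that of the original by at most an arbitrarily small fixed percentage plus $\epsilon$. It uses

$$O\!\left((m+\log(1/\epsilon))\,\frac{\log(2+\eta/\epsilon)}{(1-2\eta)^2}\right)$$

examples, and the factor multiplying $m$ is optimal. No concept class, dimension or assumption on the distribution is involved. The best general reduction previously known to us loses a factor of $1/\epsilon$. The proof takes place in the Bayesian model of Haussler, Kearns and Schapire, and also covers Massart noise, adversarial noise and incorrect priors.

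## 1 Introduction

Suppose that instances are drawn from a distribution $\mathcal D$ and labeled by a $\{0,1\}$-valued target $f$, and that a learner must predict the label of a new instance. Two learning curves are attached to this problem. The *noise-free curve* is the probability of mistake after $m$ correctly labeled examples. The *noisy curve* is the probability of mistake when each training label is reversed with probability $\eta<1/2$. How far apart can these curves be?

Haussler, Kearns and Schapire [9] argued that a theory of learning curves should describe the problem actually faced, with its particular prior and instances, rather than the hardest problem in a class. Their theory is noise-free, and noise heads their list of desired extensions. A comparison of the two curves that is valid problem by problem would supply this extension for their bounds, and for every other noise-free bound as well.

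Most of what is known about noise compares one worst case with another. Angluin and Laird [3] treated finite classes. Massart and Nédélec [15] treated classes of finite VC dimension and showed that noise can introduce a logarithm. Optimal rates are now available under much weaker noise assumptions [8, 16]. For a fixed, known distribution, one can pass through covering numbers [4]. None of these tools applies to an arbitrary algorithm, which may owe its success to a margin, to a good prior, or to a relationship between target and distribution that nobody has identified.

Two earlier reductions do start from an algorithm. Kearns [13] handles the algorithms that can be written with statistical queries. Hopkins, Kane, Lovett and Mahajan [12] run a noise-free learner on the possible labelings of an unlabeled sample, and use labeled data to choose among the resulting hypotheses. In general there are $2^m$ of these, and under classification noise the choice takes on the order of $m/(\epsilon(1-2\eta)^2)$ examples. For a learner with error $d/m$, this turns a sample size of $d/\epsilon$ into $d/\epsilon^2$.

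We show that the true price is $\log(2+\eta/\epsilon)/(1-2\eta)^2$. In particular, noise at a rate comparable to the desired error costs only a constant factor, although it corrupts about $\epsilon m$ labels and the original algorithm may be ruined by a single one.

The proof starts from a prior and studies the free energy of a Gibbs algorithm that trusts a few labels strongly and many labels weakly. We bound this free energy above and below by the *same* quantity, the total information gain of a noise-free sample, up to terms proportional to the noise-free probability of mistake. The information gain may be very large, but it cancels. What remains bounds the noisy probability of mistake. The minimax theorem then removes the prior.

Several ingredients have precedents. Subtracting two log-partition functions is the idea behind Catoni's localization [6], and Haussler and Opper [11] bounded the total information gain by free energies of a similar kind. Exchanging observations one at a time is how comparisons of channels are extended to products [14]. Samorodnitsky [18] compared errors with erasures in terms of entropy, and Hązła, Samorodnitsky and Sberlo [7] transferred decodability from erasures to errors for linear codes. The refinement in Section 7 uses the usual analysis of exponential weights.

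## 2 Summary of results

A *noise function* $\zeta:X\to[0,1]$ reverses the label of each occurrence of $x$ independently with probability $\zeta(x)$. It may depend on $f$ and $\mathcal D$. We write $\mathrm{err}(A)$ for the probability that the prediction of $A$ on a new instance differs from $f$. For the given algorithm $A$ this refers to noise-free training data, and for the constructed algorithm $A'$ to noisy data. The *excess risk* of $A'$ is its probability of mispredicting a new noisy label, minus that of $f$.

**Theorem 1.** *Let $A$ be any learning algorithm that uses $m$ examples. Let $0\le\eta<1/2$, $0<\epsilon\le1/4$ and $0<\alpha\le1$. For each of the following statements there is an algorithm $A'$, using $A$ only as a subroutine, for which the statement holds simultaneously for all $\mathcal D$, $f$ and $\zeta$.*

*(a) If $\zeta\equiv\eta$ (random classification noise), then*
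$$\mathrm{err}(A')\le(1+\alpha)\,\mathrm{err}(A)+\epsilon .$$

*(b) If $\zeta\le\eta$ everywhere (Massart noise), then the excess risk of $A'$ is at most $(1+\alpha)\,\mathrm{err}(A)+\epsilon$.*

*(c) If $\zeta$ is arbitrary (adversarial noise), then*
$$\mathrm{err}(A')\le12\,\mathrm{err}(A)+2\epsilon+11\,\mathbf E_{x\in\mathcal D}[\zeta(x)].$$

*In (a) and (b) the number of examples used is*
$$O\!\left(\Big(\frac m{\alpha^2}+\ln\frac1\epsilon\Big)\frac{\ln(2+\eta/\epsilon)}{(1-2\eta)^2}\right),$$
*and in (c) it is $O((m+\ln(1/\epsilon))\ln(1/\epsilon))$. The implied constants are absolute.*

The overhead cannot be reduced, even if the learner knows the prior and the distribution and may lose any constant factor $K$ in accuracy.

**Theorem 2.** *Let $K\ge1$, $0<\epsilon\le1/(16K)$, $2\epsilon\le\eta<1/2$ and $m\ge4\ln(32K)/\epsilon$. Put $c_K=1/(1152K\ln(32K))$. There are a distribution and a prior on a finite instance space such that $m$ noise-free examples give average error at most $\epsilon$, while every algorithm given fewer than*
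$$c_K\,m\,\frac{\log_2(\eta/\epsilon)}{(1-2\eta)^2}$$
*examples with random classification noise $\eta$ has average error greater than $K\epsilon$. The same holds with $c_Km\log_2(1/\epsilon)$ examples for adversarial noise of average rate at most $\epsilon$.*

When $\eta<2\epsilon$, the overhead in Theorem 1(a) is already constant.

Section 4 introduces the Gibbs algorithm and its free energy. Section 5 proves the central bound, for a fixed instance sequence and a possibly incorrect prior. Section 6 removes the prior, and Section 7 improves the constant to $1+\alpha$. Section 8 gives consequences for Bayesian learning curves and the VC dimension. Theorem 2 is proved in the appendix.

## 3 Notational conventions

Entropy and the Kullback–Leibler divergence $\mathrm{KL}$ are measured in nats, and $u_+=\max(u,0)$. We assume whatever measurability is needed to define $\mathrm{err}(A)$.

All noise rates are assumed to be at least a given number $\eta_-\in[0,\eta]$. We take $\eta_-=\eta$ for random classification noise and $\eta_-=0$ otherwise. Throughout,

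$$\gamma=1-2\eta,\qquad \Gamma=1-2\eta_-,\qquad \lambda=\max(\eta,\epsilon),$$
$$\beta=\ln\frac1\lambda,\qquad L=2+\ln\frac\lambda\epsilon,\qquad \kappa=\frac{\gamma^2}{8L}.$$

Thus $L=\Theta(\ln(2+\eta/\epsilon))$, $\gamma\le\Gamma$ and $\kappa\le1/16$.

In Sections 4 and 5 we fix a sequence of $N=n+1$ instances and refer to them by position. A *scenario* consists of the correct labels $Y\in\{0,1\}^N$ and noise rates $\zeta\in[\eta_-,1]^N$. Given the scenario, the observed label $y_i$ differs from $Y_i$ with probability $\zeta_i$, independently over $i$. Put

$$s_i=1-2\min(\zeta_i,\eta)\ge\gamma,\qquad \nu_i=(\zeta_i-\eta)_+,\qquad \bar\nu=\frac1N\sum_i\nu_i .$$

For random classification noise and Massart noise, $\bar\nu=0$.

A *rule* receives a position $i$ and the observed labels at the other $n$ positions, and predicts $Y_i$. Its *weighted mistake probability* is

$$W=\frac1N\sum_i\mathbf E\big[s_i\,\mathbf 1\{\text{the rule errs at } i\}\big].$$

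The scenario may be random, with any joint distribution of $Y$ and $\zeta$. The distribution $\mathcal Q$ of $Y$ is the *true prior*. The learner uses a *perceived prior* $\mathcal P$ on $\{0,1\}^N$.

Finally, choose $m+1$ distinct positions uniformly at random. We write $B_m(\mathcal Q)$ for the least possible probability of mistake in predicting the label at the last position from the *correct* labels at the first $m$. This is the noise-free Bayes learning curve on the fixed sequence.

## 4 The free energy contributed by one label

The algorithm we analyze is the following *two-temperature Gibbs algorithm*.

1. Choose $t$ uniformly from $[1/4,3/4]$.
2. Independently mark each training position $j$ as *cold* with probability $\kappa$, as *warm* with probability $t$, and otherwise as *unused*. Set $b_j=\beta$, $\gamma$ or $0$, respectively.
3. Draw $g\in\{0,1\}^N$ with probability proportional to $\mathcal P(g)\exp(-\sum_jb_j\mathbf 1\{g_j\ne y_j\})$, and predict $g_i$.

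In the analysis we measure the weight of $g$ relative to the truth. Position $j$ then contributes the factor $1$ if $g_j=Y_j$ and a factor $w_j$ otherwise. Here $w_j=e^{-b_j}$ if the label was observed correctly, and $w_j=e^{b_j}$ if it was reversed.

More generally, let $w_1,\dots,w_N$ be random factors, bounded away from $0$ and $\infty$, that are independent given the scenario. Their *free energy* is

$$F(w)=-\mathbf E\ln\sum_g\mathcal P(g)\prod_{j:\,g_j\ne Y_j}w_j .$$

Let $q_i$ be the probability that $g_i\ne Y_i$ under the normalized weights formed from all factors except $w_i$. Including $w_i$ multiplies the sum by $1-q_i+q_iw_i$. Hence

$$F(w)=F(w\text{ with }w_i\text{ replaced by }1)+\mathbf E[-\ln(1-q_i+q_iw_i)], \tag{1}$$

and $w_i$ is independent of $q_i$ given the scenario.

**Lemma 3.** *Let $w$ and $w'$ be two such systems of factors. Suppose that for each $i$, each scenario $\omega$ and each $q\in[0,1]$,*
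$$\mathbf E[-\ln(1-q+qw_i)\mid\omega]\ \ge\ \mathbf E[-\ln(1-q+qw_i')\mid\omega]-c_i(\omega).$$
*Then $F(w)\ge F(w')-\sum_i\mathbf E[c_i]$.*

**Proof:** Take the two systems to be independent given the scenario, and replace $w_i$ by $w_i'$ for $i=1,\dots,N$ in turn. At step $i$, both sides of the comparison have the form (1), with the same first term and the same $q_i$. The hypothesis bounds the difference of the second terms. □

A label with noise rate $z$, used with coefficient $b\ge0$, contributes

$$\phi(q;b,z)=-(1-z)\ln(1-q+qe^{-b})-z\ln(1-q+qe^{b})$$

to (1). We need three facts about this function.

**Lemma 4.** *For all $q\in[0,1]$:*

*(i) If $z'\ge z$, then $\phi(q;b,z')\ge\phi(q;b,z)-2b(z'-z)$.*

*(ii) If $s=1-2z\ge b/2$, then $\phi(q;b,z)\ge qb(s-b/2)$.*

*(iii) If $z\le\lambda$, then $\phi(q;\beta,z)\ge-\ln(1-q+q\epsilon)-Lq$.*

**Proof:** Let $\ell(u)=\ln(1-q+qe^u)$. Then $0\le\ell'\le1$ everywhere, $\ell'\le q$ on $(-\infty,0]$, and

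$$\phi(q;b,z)=-\ell(-b)-z\,(\ell(b)-\ell(-b)).$$

Since $\ell(b)-\ell(-b)\le2b$, (i) follows.

For (ii), the inequality $-\ln v\ge1-v$ gives

$$\phi(q;b,z)\ge q\,(1-\cosh b+s\sinh b)=q\sinh b\,\big(s-\tanh(b/2)\big).$$

Now use $\sinh b\ge b$ and $\tanh(b/2)\le b/2$.

For (iii), we have $\ell(\beta)\le q/\lambda$ and $-\ell(-\beta)\le q\beta$. Thus $z(\ell(\beta)-\ell(-\beta))\le q(1+\lambda\beta)\le2q$. Also $\ln\epsilon\le-\beta\le0$, so $\ell(-\beta)\le\ell(\ln\epsilon)+q\ln(\lambda/\epsilon)$. Adding these bounds gives the claim. □

Applying (i) with $z=\min(\zeta_i,\eta)$, and then (ii) or (iii), we obtain

$$\phi(q;\gamma,\zeta_i)\ \ge\ \tfrac12\gamma s_iq-2\gamma\nu_i, \tag{2}$$

$$\phi(q;\beta,\zeta_i)\ \ge\ -\ln(1-q+q\epsilon)-Lq-2\beta\nu_i. \tag{3}$$

Inequality (3) says that a noisy cold label falls short of an almost fully trusted correct label by at most $Lq$. By (2), about $L/\gamma^2$ warm labels make up the shortfall. This is the source of the overhead.

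## 5 Bounding the noisy mistake probability by the noise-free curve

**Theorem 5.** *Suppose that*
$$n\ \ge\ \frac{16L}{\gamma^2}\Big(m+4\ln\frac4\epsilon\Big). \tag{4}$$
*For every distribution of scenarios and every perceived prior $\mathcal P$, the two-temperature Gibbs algorithm satisfies*
$$W\ \le\ \Gamma\big(6B_m(\mathcal Q)+\epsilon\big)+\frac{4\,\mathrm{KL}(\mathcal Q\|\mathcal P)}{\gamma N}+\Big(6+\frac\beta L\Big)\mathbf E[\bar\nu].$$

**Proof:** Assume that the divergence is finite, and write $\nu=\mathbf E[\bar\nu]$. For fixed $t$, mark all $N$ positions as in the algorithm, and let $F(t)$ be the resulting free energy. Then $q_i$ is exactly the conditional probability that the algorithm errs at position $i$.

Let $S$ be the set of cold positions, which is independent of the scenario, and let

$$H=H(Y_S\mid S)$$

be the expected information gain from their correct labels. We relate $W$ to the growth of $F$, and then compare $F$ with $H$ from both sides.

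*The growth of the free energy.* Increasing $t$ moves probability from "unused" to "warm" at each position. The function $F$ is affine in the distribution of each factor, so (1) and (2) give

$$F'(t)=\sum_i\mathbf E[\phi(q_i;\gamma,\zeta_i)]\ \ge\ \frac\gamma2\sum_i\mathbf E[s_iq_i]-2\gamma N\nu .$$

Integrating over $[1/4,3/4]$,

$$F(3/4)-F(1/4)\ \ge\ \frac{\gamma N}4W-\gamma N\nu. \tag{5}$$

*A lower bound at $t=1/4$.* Let $w_i'$ equal $\epsilon$ with probability $\kappa$ and $1$ otherwise, independently of everything else. Since $s_i\ge\gamma$ and $\kappa L=\gamma^2/8$, inequalities (2) and (3) give

$$\kappa\,\phi(q;\beta,\zeta_i)+\tfrac14\phi(q;\gamma,\zeta_i)\ \ge\ -\kappa\ln(1-q+q\epsilon)-(2\kappa\beta+\gamma/2)\nu_i .$$

By Lemma 3,

$$F(1/4)\ \ge\ F(w')-(2\kappa\beta+\gamma/2)N\nu .$$

Let $d_S$ denote Hamming distance on $S$. For each $S$, the formula

$$M_S(z)=(1+\epsilon)^{-|S|}\sum_g\mathcal P(g)\,\epsilon^{\,d_S(g,z)}$$

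defines a probability distribution on $\{0,1\}^S$. Cross-entropy is at least entropy, so

$$F(w')=\mathbf E[-\ln M_S(Y_S)]-\kappa N\ln(1+\epsilon)\ \ge\ H-\kappa N\epsilon .$$

Therefore

$$F(1/4)\ \ge\ H-\kappa N\epsilon-(2\kappa\beta+\gamma/2)N\nu. \tag{6}$$

*An upper bound at $t=3/4$.* Let $\rho$ be the restriction of $\mathcal Q$ to $\{g:g_S=Y_S\}$, normalized. This is the posterior of a learner who knows the true prior and the correct cold labels. By Jensen's inequality,

$$F(3/4)\ \le\ \mathbf E[\mathrm{KL}(\rho\|\mathcal P)]+\sum_i\mathbf E\big[-\ln w_i\cdot\rho(g_i\ne Y_i)\big].$$

On its support, $\rho(g)=\mathcal Q(g)/\mathcal Q(g_S=Y_S)$, and the average of $\rho$ over $Y$ is $\mathcal Q$. The first term thus equals $H+\mathrm{KL}(\mathcal Q\|\mathcal P)$.

Cold and unused positions contribute nothing to the sum. At a warm position, the conditional mean of $-\ln w_i$ given the scenario and the marks is $\gamma(1-2\zeta_i)\le\gamma\Gamma$. The sum is therefore at most

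$$\frac34\gamma\Gamma\sum_i\mathbf E[\rho(g_i\ne Y_i)\mid i\text{ is warm}].$$

Write $p=\rho(g_i=1)$. Since $\rho$ is the true posterior given $S$ and $Y_S$, the $i$th expectation is that of $2p(1-p)\le2\min(p,1-p)$. It is thus at most twice the Bayes probability of mistake at $i$ given the correct cold labels, as in Equation (11) of [9].

Given that $i$ is warm, $|S|$ is binomial with mean $\kappa n\ge2m+8\ln(4/\epsilon)$, by (4). The Chernoff bound gives $\Pr[|S|<m]\le e^{-\kappa n/8}\le\epsilon/4$. On this event the Bayes probability of mistake is at most $1/2$. Otherwise a random $m$-subset of $S$ is a uniformly random $m$-subset of the positions other than $i$. Averaged over $i$, the Bayes probability of mistake is consequently at most $B_m(\mathcal Q)+\epsilon/8$. Hence

$$F(3/4)\ \le\ H+\mathrm{KL}(\mathcal Q\|\mathcal P)+\frac32\gamma\Gamma N\Big(B_m(\mathcal Q)+\frac\epsilon8\Big). \tag{7}$$

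*Cancellation.* Substitute (6) and (7) in (5). The information gain $H$ drops out, leaving

$$W\le6\Gamma B_m(\mathcal Q)+\frac34\Gamma\epsilon+\frac{4\kappa}\gamma\epsilon+\frac{4\,\mathrm{KL}(\mathcal Q\|\mathcal P)}{\gamma N}+\Big(6+\frac{8\kappa\beta}\gamma\Big)\nu .$$

Finally, $4\kappa/\gamma=\gamma/(2L)\le\Gamma/4$ and $8\kappa\beta/\gamma\le\beta/L$. □

## 6 Removing the prior

We now replace the Bayes algorithm by an arbitrary algorithm $A$, and the average over scenarios by a guarantee for each scenario. All our bounds are affine in $\mathrm{err}(A)$, so we may draw the random bits of $A$ first and treat it as deterministic.

Let $n$ be the least integer satisfying (4), and fix $\mathbf x\in X^N$. For $Y\in\{0,1\}^N$, choose an ordered list of $m+1$ distinct positions uniformly at random. Let $e_{\mathbf x}(Y)$ be the probability that $A$, trained on the first $m$ with labels from $Y$, errs on the last. For every prior $\mathcal Q$, the optimality of the Bayes algorithm gives

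$$B_m(\mathcal Q)\le\mathbf E_{Y\in\mathcal Q}[e_{\mathbf x}(Y)]. \tag{8}$$

**Lemma 6.** *For each $\mathbf x$ there is a rule $R_{\mathbf x}$ such that in every scenario $(Y,\zeta)$,*
$$W\ \le\ \Gamma\big(6e_{\mathbf x}(Y)+\epsilon\big)+(6+\beta/L)\,\bar\nu. \tag{9}$$

**Proof:** Consider the game in which one player picks a deterministic rule and the other picks a scenario with $\zeta\in\{\eta_-,\eta,1\}^N$. The payoff is the left side of (9) minus the right side. Both players have finitely many strategies.

Against any mixed strategy of the second player, Theorem 5 with $\mathcal P=\mathcal Q$, together with (8), supplies a randomized rule whose expected payoff is at most zero. By von Neumann's minimax theorem, one randomized rule has payoff at most zero in all these scenarios.

The probability of mistake at position $i$ does not depend on $\zeta_i$, and is affine in each other $\zeta_j$. The payoff is therefore affine in each coordinate of $\zeta$ on $[\eta_-,\eta]$ and on $[\eta,1]$. Its maximum over all scenarios is attained at one of those already considered. □

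The rule can be found by linear programming from the table $e_{\mathbf x}$. Only finitely many tables are possible, and we fix one solution for each, so no question of measurability arises.

Define an algorithm $A_1$ as follows. Given $n$ noisy examples and a new instance, insert the new instance at a uniformly random position to form $\mathbf x$, and apply $R_{\mathbf x}$ at that position.

The sequence $\mathbf x$ has distribution $\mathcal D^N$ and is independent of the chosen position. Moreover, the expectation of $e_{\mathbf x}(f(x_1),\dots,f(x_N))$ is $\mathrm{err}(A)$. Put $s(x)=1-2\min(\zeta(x),\eta)$. Averaging (9) shows that for all $\mathcal D$, $f$ and $\zeta\ge\eta_-$,

$$\mathbf E\big[s(x)\mathbf 1\{A_1\text{ errs on }x\}\big]\le\Gamma\big(6\,\mathrm{err}(A)+\epsilon\big)+\Big(6+\frac\beta L\Big)\mathbf E[(\zeta(x)-\eta)_+]. \tag{10}$$

To prove Theorem 1(c), take $\eta=1/4$ and $\eta_-=0$. Then $s\ge1/2$, $\beta/L\le\ln2$ and $(\zeta-1/4)_+\le3\zeta/4$. Inequality (10) gives the stated bound for $A'=A_1$.

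## 7 Removing the constant factor

Assume now that $\eta_-\le\zeta\le\eta$. By (10), the error $r=\mathrm{err}(A_1)$ satisfies

$$r\le\frac\Gamma\gamma\big(6\,\mathrm{err}(A)+\epsilon\big). \tag{11}$$

With so accurate a predictor, the correct labels of a fresh sample have a short description. We use this to choose among the outputs of $A$ itself.

Draw $m$ fresh noisy examples $(x_j,y_j)$. Let $h_j$ be the prediction of $A_1$ on $x_j$, and let $Y_j=f(x_j)$. Define a product distribution $\pi$ on $z\in\{0,1\}^m$ as follows:

- If $h_j=y_j$, then $z_j\ne y_j$ with probability $\epsilon/2$.
- If $h_j\ne y_j$, then $z_j=y_j$ with probability $\epsilon/(2\lambda)$.

Given $x_j$, the noise in $y_j$ is independent of $h_j$. The contribution of coordinate $j$ to $-\ln\pi(Y)$ is bounded in four cases.

| Case | Probability at most | Contribution at most |
|---|---|---|
| $h_j=y_j=Y_j$ | $1$ | $\epsilon$ |
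| $h_j=y_j\ne Y_j$ | $\eta r$ | $\ln(2/\epsilon)$ |
| $h_j\ne y_j=Y_j$ | $r$ | $\ln(2\lambda/\epsilon)$ |
| $h_j=Y_j\ne y_j$ | $\eta$ | $\epsilon/\lambda$ |

We have $\eta\ln(2/\epsilon)\le\lambda\ln(2/\lambda)+\ln(\lambda/\epsilon)\le L$ and $\ln(2\lambda/\epsilon)\le L$. With (11), this gives

$$\mathbf E[-\ln\pi(Y)]\le2m(Lr+\epsilon)\le2mL\frac\Gamma\gamma\big(6\,\mathrm{err}(A)+2\epsilon\big). \tag{12}$$

Let $A_z$ be the hypothesis produced by $A$ from $x_1,\dots,x_m$ with labels $z$. Set

$$\tau=\frac{\alpha\gamma}2,\qquad n'=\Big\lceil\frac{48\,mL}{\alpha^2\gamma^2}\Big\rceil,$$

and draw $n'$ further noisy examples. (We may assume $m\ge1$.) The algorithm $A'$ picks $k$ uniformly from $\{0,\dots,n'-1\}$. It then draws $z$ with probability proportional to

$$\pi(z)\exp\big(-\tau\cdot\#\{\text{disagreements of }A_z\text{ with the first }k\text{ new labels}\}\big),$$

and outputs $A_z$. Write $W'=\mathbf E[s(x)\mathbf 1\{A'\text{ errs on }x\}]$.

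Let $Z_k$ be the sum of these weights, divided by $\exp(-\tau\cdot\#\{\text{reversed labels among the first }k\})$. Thus $Z_0=1$. As in (1), the expected increment of $-\ln Z_k$ is the expectation of $\phi(q;\tau,\zeta(x))$. Here $x$ is the next instance and $q$ is the current weighted fraction of hypotheses that disagree with $f$ on it. Since $\tau/2\le\alpha s(x)/4$, Lemma 4(ii) gives

$$\mathbf E[-\ln Z_{n'}]\ \ge\ \tau n'(1-\alpha/4)\,W'.$$

For the opposite direction, keep only the term $z=Y$. The hypothesis $A_Y$ was trained on $m$ correct examples, so

$$\mathbf E[-\ln Z_{n'}]\ \le\ \mathbf E[-\ln\pi(Y)]+\tau n'\,\Gamma\,\mathrm{err}(A).$$

Combining these inequalities with (12),

$$(1-\alpha/4)\,W'\le\Gamma\Big((1+\alpha/2)\,\mathrm{err}(A)+\frac{\alpha\epsilon}6\Big).$$

Since $\alpha\le1$, it follows that

$$W'\le\Gamma\big((1+\alpha)\,\mathrm{err}(A)+\epsilon\big).$$

For random classification noise, $s\equiv\gamma=\Gamma$, and this is Theorem 1(a). For Massart noise, $\Gamma=1$ and $W'$ is the excess risk, which gives Theorem 1(b). The total number of examples is $n+m+n'$. This completes the proof of Theorem 1.

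One could also iterate the procedure of this section from a trivial initial predictor. That would take about $\log(1/\epsilon)$ rounds and lose a second logarithm. The cancellation in Theorem 5 is what makes the overhead optimal.

Excess risk is the appropriate measure in part (b) when $\eta$ is near $1/2$. On a very large region, let the target equal a hidden bit independently at each point with probability $1/(1+\gamma)$. Apply noise of rate $\eta$ only at those points. The observed labels are then fair coins, so the error on the region stays near $1/2$ as long as instances do not repeat. Without noise it can be brought close to $\gamma/(1+\gamma)$.

## 8 Bayesian learning curves and the VC dimension

**Correct priors.** Fix any prior and any instance distribution. Let $B(m)$ be the Bayes probability of mistake after $m$ noise-free examples, and let $B^\eta(n)$ be the same quantity under random classification noise. Apply Theorem 1(a) to the noise-free Bayes algorithm and average over the prior. With $n$ as in that theorem,

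$$\tfrac14B(\lceil\gamma^2n\rceil)\ \le\ B^\eta(n)\ \le\ (1+\alpha)B(m)+\epsilon. \tag{13}$$

The left inequality is a known comparison between errors and erasures [1, 17], whose proof we recall. Let $Z$ be the correct label of the test instance. Condition on all instances and on all observations except one label $y$, whose correct value is $Y$. Observing $y$ lowers the expected conditional variance of $Z$ by

$$\frac{\mathrm{Cov}(Z,y)^2}{\mathrm{Var}(y)}\le\gamma^2\,\frac{\mathrm{Cov}(Z,Y)^2}{\mathrm{Var}(Y)} .$$

The right side is the reduction obtained by observing $Y$ with probability $\gamma^2$. Make this exchange for every label. The inequality then follows from $p(1-p)\le\min(p,1-p)\le2p(1-p)$, the monotonicity of $B$, and the fact that a binomial variable is at most the ceiling of its mean with probability at least $1/2$.

Thus noise slows every Bayesian learning problem by a factor between about $1/\gamma^2$ and about $L/\gamma^2$. In particular, each upper bound of [9] on the instantaneous mistake probability for correct priors has a noisy counterpart.

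**The VC dimension.** The one-inclusion graph algorithm has error at most $d/(m+1)$ on a class of VC dimension $d\ge1$ [10]. The same holds for partial concept classes [2], for which uniform convergence can fail. By Theorem 1(a), both can be learned to error $\epsilon$ under random classification noise from

$$O\!\left(\frac{d\,\ln(2+\eta/\epsilon)}{\epsilon\,(1-2\eta)^2}\right)$$

examples. For total classes and noise bounded away from zero, this is the rate of [15]. It passes continuously to the noise-free rate $d/\epsilon$ as $\eta$ decreases to $\epsilon$.

**Incorrect priors.** Section 10 of [9] leaves open how to obtain instantaneous bounds that depend explicitly on both the true prior $\mathcal Q$ and the perceived prior $\mathcal P$. Theorem 5 gives such a bound for the two-temperature algorithm, with or without noise.

For example, take $\eta=0$, $m=\lfloor n/64\rfloor$ and $\epsilon=4e^{-n/256}$, with $n\ge256\ln16$. Average over the instances, and note that restriction to them cannot increase the divergence. The probability of mistake after $n$ examples is then at most

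$$6B(\lfloor n/64\rfloor)+\frac{4\,\mathrm{KL}(\mathcal Q\|\mathcal P)}{n}+4e^{-n/256},$$

where $B$ is the learning curve of a learner who knows $\mathcal Q$. If $\mathcal Q$ is supported on a class of VC dimension $d\ge1$, this is $O((d+\mathrm{KL}(\mathcal Q\|\mathcal P))/n)$.

## 9 Conclusions and future research

The noise-free learning curve of any algorithm, on any problem, controls what can be achieved there under label noise. The worst-case exchange rate between correct and noisy examples is $\Theta(\log(2+\eta/\epsilon)/(1-2\eta)^2)$. The statement mentions no prior, but the Bayesian model is what makes the proof work: averaging over a prior allows the information gain to appear in both (6) and (7).

The reduction concerns sample size and takes exponential time. A general polynomial-time version, applied to Gaussian elimination, would learn parities with noise, which is believed to be hard [5]. We leave the following questions open.

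**Multi-valued functions.** The normalization of $M_S$ depends on the number of labels. Can the same overhead be achieved independently of that number?

**Confidence.** Our bounds concern the expected error. Is there a version that preserves a given failure probability at the same cost?

**Very small samples.** Can the additive $\ln(1/\epsilon)$ in Theorem 1 be removed? It matters only when $m<\ln(1/\epsilon)$.

## Appendix

Here we prove Theorem 2. The target contains a key together with sparse hints about it. Without noise, one hint reveals many bits of the key. With noise, the hints are concealed.

*The problem.* Put

$$b=\lfloor\log_2(\eta/\epsilon)\rfloor,\qquad p=2^b\epsilon/2\le\eta/2,\qquad \mu=8K\epsilon\le1/2,\qquad r=\Big\lfloor\frac{m\epsilon}{4\ln(32K)}\Big\rfloor\ge1 .$$

There are two kinds of instances.

- The *key points* $(j,l)$, with $1\le j\le r$ and $1\le l\le b$, share total probability $\mu$ equally.
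- The *hint points* $(j,a,u)$, with $1\le j\le r$, $a\in\{0,1\}^b$ and $1\le u\le M$, share the remaining probability equally.

The integer $M$ will be chosen large. To draw the target, choose $\theta_1,\dots,\theta_r$ independently and uniformly from $\{0,1\}^b$. The label of $(j,l)$ is bit $l$ of $\theta_j$. The label of $(j,a,u)$ is $0$ if $a\ne\theta_j$. If $a=\theta_j$, it is $1$ with probability $p$, independently for each such point.

Consider also an *idealized* model, in which each occurrence of a hint point receives a fresh label from this distribution. In it the examples are independent given $\theta$. For a sample of size $k$, the two models can be coupled, with the same $\theta$, so as to agree unless a hint point repeats. A repetition has probability at most $k^2/M$.

*Learning without noise.* Predict $0$ on every hint point. The resulting average error is $(1-\mu)p2^{-b}\le\epsilon/2$.

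A positive example $(j,a,u)$ reveals that $\theta_j=a$. In the idealized model, each example is a positive hint for a given $j$ with probability at least $\epsilon/(4r)$. Hence $\theta_j$ remains unrevealed after $m$ examples with probability at most $e^{-m\epsilon/(4r)}\le1/(32K)$.

If $M\ge32Km^2$, the corresponding probability in the real model is at most $1/(16K)$. The key points then contribute at most $\mu/(16K)=\epsilon/2$. The total average error is at most $\epsilon$.

*Learning with noise.* Work first in the idealized model. Compare the law of one noisy example given $\theta$ with a reference law that does not depend on $\theta$. The reference has the same instance distribution, fair labels on key points, and Bernoulli$(\eta)$ labels on hint points. We bound the Kullback–Leibler divergence by the $\chi^2$ divergence at each instance.

On a key point this gives $\gamma^2$. On a hint point with $a\ne\theta_j$ it gives zero. On a hint point with $a=\theta_j$, the noisy label has mean $\eta+\gamma p$, which gives

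$$\frac{\gamma^2p^2}{\eta(1-\eta)}\le\gamma^2p .$$

The mutual information between $\theta$ and $n$ examples is therefore at most

$$n\gamma^2(\mu+2^{-b}p)\le9K\epsilon\gamma^2n .$$

Suppose that an algorithm mispredicts at most a quarter of the key points on average. The $rb$ bits of $\theta$ are independent and uniform. By Fano's inequality and the concavity of the binary entropy function $\mathcal H$, the mutual information is at least $rb(\ln2-\mathcal H(1/4))\ge rb/8$. Thus

$$n\ \ge\ \frac{rb}{72K\epsilon\gamma^2}\ \ge\ c_K\,m\,\frac{\log_2(\eta/\epsilon)}{\gamma^2}=:n_0,$$

where we used $\lfloor v\rfloor\ge v/2$ for $v\ge1$ on both $r$ and $b$.

Choose $M\ge\max(32Km^2,8n_0^2)$. With fewer than $n_0$ examples, every algorithm mispredicts more than a quarter of the key points on average in the idealized model, and hence more than an eighth in the real model. Its average error exceeds $\mu/8=K\epsilon$.

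*Adversarial noise.* Use the same construction with $b=\lfloor\log_2(1/\epsilon)\rfloor$, so that $p\le1/2$. The noise-free analysis is unchanged. Let the noise reverse exactly the positive hint points. Its rate, averaged over instances and targets, is at most $\epsilon/2$.

All observed hint labels are now $0$, so $n$ examples carry at most $n\mu\ln2\le9K\epsilon n$ nats about $\theta$. The same application of Fano's inequality shows that fewer than $c_Km\log_2(1/\epsilon)$ examples leave an average error greater than $K\epsilon$. □
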